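# Relaxed EM Steps in the Continuum: Point Masses, Critical Weights and Exact Rates for Poisson Data

Claude

*Autonomous unpublished manuscript*

We ask what becomes of the relaxed EM algorithm of Chrétien and Hero for emission tomography when the voxel size tends to zero. An EM step turns a density into a density. In dimension $d\ge3$ a relaxed step can create point masses, and we locate the threshold. If the maximum likelihood image is nondegenerate, a step of weight $\lambda$ taken after $k$ EM steps puts a fraction $(1-2k\lambda/(d-2))_++o(1)$ of the intensity into point masses. This law does not depend on the scanner, the data or the initial density. We also obtain the exact rate $d/(2k)$ for EM itself, and weights which give linear convergence without point masses.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a compact convex set with nonempty interior. An *image* is a nonzero finite positive measure $\theta$ on $\Omega$, and $\theta(f)$ stands for $\int f\,d\theta$. For a probability measure $\mu$, we put $D(\mu\|\theta)=\int\log\frac{d\mu}{d\theta}\,d\mu$ if $\mu\ll\theta$, and $D(\mu\|\theta)=\infty$ otherwise. The standard normal density on $\mathbb R^d$ is denoted by $\phi$. The detector responses $a_1,\dots,a_m$ are positive $C^2$ functions on a neighborhood of $\Omega$. The observed frequencies $y_1,\dots,y_m$ are positive and sum to one.

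Maximum likelihood (ML) estimation from Poisson data is the problem of maximizing

$$\ell(\theta)=\sum_{j=1}^m y_j\log\theta(a_j)-\theta(\Omega).\tag{1}$$

This is the log-likelihood per recorded photon, after the sensitivity has been absorbed into $\theta$ and the empty detectors have been discarded. Nonparametric estimation of a mixing distribution has the same form [9]. The EM algorithm [14] is the recurrence

$$\theta^k=r_{\theta^{k-1}}\,\theta^{k-1},\qquad r_\theta=\sum_j\frac{y_ja_j}{\theta(a_j)}.\tag{2}$$

Its convergence on measures and the sparsity of its limits are studied in [2, 10, 12]. The best rate we know of is $O(\log k/k)$. It follows from the inequality of Csiszár and Tusnády [6] by the smoothing argument that Chizat [3] uses for entropic gradient methods.

Chrétien and Hero [4] view EM as a proximal point method with a Kullback penalty of weight one. They obtain superlinear convergence in finite dimension by letting the weight tend to zero, and they propose the method for tomography. The choice of the weights is left largely open in [5].

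Our objective is to determine how small a weight can be before the reconstructed image stops being a density. The answer depends on the dimension of the object. In the plane there is no restriction, apart from boundary effects. In dimension $d\ge3$, the critical weight after $k$ EM steps is asymptotic to $(d-2)/(2k)$. In three dimensions this means that, asymptotically, a relaxed step creates point masses once it divides the likelihood gap by more than three.

To prove this we need the exact asymptotics of the iterates, which appear to be new even for (2). We end with the consequences for fine voxel grids and for the weight rule of [4].

## 2 Kullback regularization for measures

We first solve the relaxed M step, and then identify its singular part.

### 2.1 The relaxed M step

Given the data, the emission sites of the photons counted by detector $j$ are independent with law $a_j\theta/\theta(a_j)$. The Kullback distance of [4], per photon, is therefore

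$$I(\theta',\theta)=\sum_jy_j\,D\Big(\frac{a_j\theta'}{\theta'(a_j)}\,\Big\|\,\frac{a_j\theta}{\theta(a_j)}\Big).$$

**Definition 1. Relaxed EM algorithm.** *Given a probability measure $\theta^0$ and weights $\lambda_k\in(0,1]$, let*

$$\theta^k\in\operatorname{argmax}_\theta\ \{\ell(\theta)-\lambda_kI(\theta^{k-1},\theta)\},\qquad k\ge1.$$

**Proposition 1.** *Let $\theta'$ be a probability measure, $\nu'=r_{\theta'}\theta'$ and $0<\lambda\le1$. The function $\ell-\lambda I(\theta',\cdot)$ attains its maximum. An image $\theta$ is a maximizer if and only if*

$$(1-\lambda)r_\theta\le1\ \text{ on }\Omega,\qquad\big(1-(1-\lambda)r_\theta\big)\theta=\lambda\nu'.\tag{3}$$

*All maximizers are probability measures and have the same function $r_\theta$.*

*Proof.* Up to a constant, the objective equals

$$J(\theta)=(1-\lambda)\sum_jy_j\log\theta(a_j)-\theta(\Omega)-\lambda D(\nu'\|\theta).$$

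On each ray $J$ is maximal at mass one. It is weakly upper semicontinuous on the probability measures, so a maximizer $\theta$ exists. Differentiating $J((1+\varepsilon f)\theta)$ for bounded $f$ gives the equation in (3). Since $D(\nu'\|\theta+\varepsilon\delta_u)\le D(\nu'\|\theta)$, the perturbation $\theta+\varepsilon\delta_u$ gives the inequality.

Conversely, assume (3) and put $q=1-(1-\lambda)r_\theta$. Integration gives $\theta(\Omega)=1$. For any image $\mu$, the inequality $\log x\le x-1$ yields

$$\sum_jy_j\log\frac{\mu(a_j)}{\theta(a_j)}\le\mu(r_\theta)-1,\qquad D(\nu'\|\theta)-D(\nu'\|\mu)\le\frac{\mu(q)}\lambda-1.$$

Combining these gives $J(\mu)\le J(\theta)$. If $\lambda<1$, equality forces $\mu(a_j)=\theta(a_j)$ for all $j$. If $\lambda=1$, then (3) is the EM step (2). □

### 2.2 Condensation

Put $v_\theta=1/r_\theta-1$, and write $r_k$ and $v_k$ when $\theta=\theta^k$. We also set

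$$\nu_k=r_k\theta^k,\qquad\tau_k=1/\lambda_k,\qquad t_k=1+\tau_1+\dots+\tau_k.$$

Thus $t_0=1$, and $t_k=k+1$ for EM. Each $\nu_k$ is a probability measure with $\nu_k(v_k)=0$. Conditions (3) become

$$1+\tau_kv_k\ge0,\qquad(1+\tau_kv_k)\,\nu_k=\nu_{k-1}.\tag{4}$$

Since $\theta^k=(1+v_k)\nu_k$, we also have

$$\theta^k-\theta^{k-1}=-(\tau_k-1)v_k\nu_k-v_{k-1}\nu_{k-1}.\tag{5}$$

Let $Z_k=\{1+\tau_kv_k=0\}$. By (4), the restriction of $\theta^k$ to $Z_k$ is its singular part with respect to $\theta^{k-1}$. We call it the *condensate* of step $k$. Its mass is the same for all maximizers.

**Proposition 2.** *If $d\le2$ and $\theta^0$ has a density bounded away from zero, then no $Z_k$ meets the interior of $\Omega$.*

*Proof.* By (4) and induction, each $\nu_k$ dominates a positive multiple of Lebesgue measure. If $u_0\in Z_k$ is interior, then $0\le1+\tau_kv_k\le C|u-u_0|^2$. Hence (4) gives $\int|u-u_0|^{-2}d\nu_{k-1}\le C$, which is impossible for $d\le2$. □

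The mechanism behind these two propositions is classical. Singular parts in dimension three are known for Burg entropy maximization [1, 11, 13]. For $m=1$, (3) is the equilibrium equation of Kingman's selection and mutation model [8]. Here the reference measure $\nu'$ is produced by the algorithm, and the threshold depends on its fine structure. The next two sections determine that structure.

## 3 Estimates for arbitrary weights

This section collects the bounds which hold for every sequence of weights. Recall that a maximizer $\theta^*$ of (1) is a probability measure, that $r_*=r_{\theta^*}\le1$, and that $\theta^*$ is carried by $\{r_*=1\}$ [9]. The following assumptions are in force from now on. Conditions of this type are standard in sparse recovery of measures [7].

**Assumptions 1.**

*(i) $\theta^0$ has a positive continuous density on $\Omega$.*

*(ii) The set $\{r_*=1\}$ consists of interior points $u_1,\dots,u_n$, the matrices $H_i=-\nabla^2r_*(u_i)$ are positive definite, and $\theta^*=\sum_iw_i\delta_{u_i}$ with all $w_i>0$.*

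*(iii) The vectors $a(u_i)=(a_j(u_i))_{j\le m}$, $1\le i\le n$, are linearly independent.*

Constants $c,C>0$ and implied constants may depend on $\Omega,a,y,\theta^0$. In Sections 3 and 4 they do not depend on $k$ or on the weights.

Multiplying $a_j$ by a constant does not change the algorithm, so we normalize $\theta^*(a_j)=1$. Let $\varrho(u)=\min_i|u-u_i|$, and partition $\Omega$ into cells $U_i$ on which $\varrho(u)=|u-u_i|$. To a probability measure $\theta$ we associate

$$\Delta=\ell(\theta^*)-\ell(\theta),\qquad e_j=\theta(a_j)-1,\qquad h=\sum_jy_je_ja_j,\qquad z_i=h(u_i).$$

We use the norms $|e|^2=\sum_j y_je_j^2$ and $|z|^2=\sum_i w_iz_i^2$. The functions $r_\theta$ are uniformly bounded in $C^2$ and bounded away from zero, and

$$r_\theta=r_*-h+O(|e|^2)\quad\text{in }C^2.\tag{6}$$

**Lemma 1.** *For every probability measure $\theta$:*

*(a) $\Delta\ge\theta(1-r_*)$, $\ \Delta\asymp\theta(\varrho^2)+|e|^2$, and $\Delta=-\sum_iw_iz_i+O(|e|^2)$.*

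*(b) Both $\theta(U_i)$ and $(r_\theta\theta)(U_i)$ equal $w_i+O(\sqrt\Delta)$.*

*(c) On $U_i$, both $1-r_\theta$ and $v_\theta$ equal $z_i+O(\varrho^2+|e|^2)$. Moreover $|\nabla v_\theta|\le C(\varrho+|e|)$ and $v_\theta\ge-C(\Delta+|z|)$.*

*(d) $|e|^2=\sum_i\int_{U_i}\langle\nabla h(u_i),u-u_i\rangle\,d\theta+O(|z|\sqrt\Delta+\Delta^{3/2})$.*

*Proof.* We have $\Delta=-\sum_j y_j\log(1+e_j)$ and

$$\theta(1-r_*)=-\sum_j y_je_j=-\sum_i w_iz_i.$$

Since $e_j-\log(1+e_j)\asymp e_j^2$ and $1-r_*\asymp\varrho^2$, this gives (a).

By (6), on $U_i$,

$$1-r_\theta=1-r_*+z_i+O(|e|\varrho+|e|^2).$$

Together with $|z|\le C|e|$, $\nabla r_*(u_i)=0$ and $c\varrho^2-C|e|\varrho\ge-C'|e|^2$, this gives (c).

Next, $e=\sum_i(\theta(U_i)-w_i)a(u_i)+O(\theta(\varrho))$ and $\theta(|1-r_\theta|)=O(\sqrt\Delta)$. So (b) follows from Assumption 1(iii). For (d), expand $h$ around each $u_i$ in the identity $|e|^2=(\theta-\theta^*)(h)$ and use (a) and (b). □

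For the iterates we write $\Delta_k,e^k,z^k$, and we put $M_k=\max_{0\le l\le k}t_l\Delta_l$. The sequence $\Delta_k$ is nonincreasing because $I\ge0$.

Fix $\varepsilon_0>0$ with $B(u_i,\varepsilon_0)\subset U_i$ for all $i$. Let $\mu_k$ be obtained from $\theta^*$ by spreading each atom uniformly over $B(u_i,\varepsilon_0t_k^{-1/2})$. By symmetry of the balls,

$$\nabla^2F\preceq L\,\mathrm{Id},\ L\ge0\quad\Longrightarrow\quad\mu_k(F)\le\theta^*(F)+CL/t_k.\tag{7}$$

The next lemma adapts the arguments of [6] and [3] to relaxed steps.

**Lemma 2.** *For $0\le s<k$,*

$$\theta^*\big(\log(1+\tau_kv_k)\big)\le-\tau_k\Delta_k,\tag{8}$$

$$(t_k-t_s)\Delta_k\le C+D(\mu_k\|\nu_s).\tag{9}$$

*In particular, $M_k\le C\log t_k$ for $k\ge1$, and $\theta^k\to\theta^*$ weakly.*

*Proof.* Since $\sum_jy_ja_j(u_i)=1$, Jensen's inequality gives

$$\log r_k(u_i)\ge-\sum_jy_ja_j(u_i)\log\theta^k(a_j).$$

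Averaging with the weights $w_i$, we get $\theta^*(\log r_k)\ge\Delta_k$. Bernoulli's inequality gives $1+\tau_kv_k\le r_k^{-\tau_k}$, and (8) follows.

The same inequality and (4) give $\nu_l\ge r_l^{\tau_l}\nu_{l-1}$. Hence $F=\sum_{s<l\le k}\tau_l\log r_l$ satisfies $\nu_s(\exp F)\le1$. By the variational formula for relative entropy, $\mu_k(F)\le D(\mu_k\|\nu_s)$. On the other hand, (7) gives $\mu_k(\log r_l)\ge\Delta_l-C/t_k\ge\Delta_k-C/t_k$. This proves (9).

Finally, take $s=0$ and use $D(\mu_k\|\nu_0)\le\frac d2\log t_k+C$. Weak convergence follows from Lemma 1(a),(b). □

Lemma 1 only gives $z=O(\sqrt\Delta)$. Along the iterates $z$ is much smaller, because the masses of the cells adjust quickly.

**Lemma 3.** *There is $\gamma\in(0,1]$ such that*

$$|z^k|\le(1-\gamma)|z^{k-1}|+C\Delta_{k-1},\qquad t_k|z^k|\le C(1+M_k).\tag{10}$$

*Consequently there is $C_1$ such that, whatever the weight $\lambda_{k+1}$,*

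$$\Delta_{k+1}+|z^{k+1}|\le\frac{C_1(1+M_k)}{t_k},\qquad v_{k+1}\ge-\frac{C_1(1+M_k)}{t_k}.\tag{11}$$

*Proof.* Put $K_i=\sum_jy_ja_j(u_i)a_j$, so that $z_i=(\theta-\theta^*)(K_i)$. The matrix $G_{ii'}=K_i(u_{i'})w_{i'}$ is stochastic and self-adjoint for our norm. It is positive definite by Assumption 1(iii), so its spectrum lies in some interval $[\gamma,1]$.

By Lemma 1, $\nu_k(v_kK_i)=\theta^k((1-r_k)K_i)=(Gz^k)_i+O(\Delta_k)$. Integrating $K_i$ against (5) therefore gives

$$(\mathrm{Id}+(\tau_k-1)G)z^k=(\mathrm{Id}-G)z^{k-1}+O(\tau_k\Delta_k+\Delta_{k-1}).$$

Thus

$$(1-\gamma+\gamma\tau_k)|z^k|\le(1-\gamma)|z^{k-1}|+C(\tau_k\Delta_k+\Delta_{k-1}).$$

The factor on the left is at least $\max(1,\gamma\tau_k)$, which gives the first bound in (10).

Now put $\zeta_k=t_k|z^k|$ and multiply by $t_k=t_{k-1}+\tau_k$. We obtain

$$(1-\gamma+\gamma\tau_k)\zeta_k\le(1-\gamma+\tau_k/t_{k-1})\zeta_{k-1}+C'\tau_kM_k.$$

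If $t_{k-1}\ge2/\gamma$, this implies $\zeta_k\le\max(\zeta_{k-1},2C'M_k/\gamma)$. Otherwise $\zeta_{k-1}\le C$, and it implies $\zeta_k\le C(1+M_k)$. Induction gives the second bound in (10). Finally, (11) follows from (10), $\Delta_{k+1}\le\Delta_k$ and Lemma 1(c). □

## 4 Convergence

We now remove the logarithm from Lemma 2 for weights which are not too small, and then find the shape of the iterates.

**Theorem 1.** *There is $\Lambda\ge1$ with the following property. If*

$$\lambda_k\ge\min(1,\Lambda/t_{k-1})\quad\text{for all }k\ge1,\tag{12}$$

*then every $Z_k$ is empty, and $c/t_k\le\Delta_k\le C/t_k$.*

*Proof.* Choose $c_0\in(0,1/2]$ with $1/r_\theta\ge c_0$ for all probability measures $\theta$. For any $\Lambda\ge1$, (12) implies $t_l\le2t_{l-1}$. Our induction hypothesis is

$$1+\tau_lv_l\ge c_0\ \text{ on }\Omega,\qquad1\le l\le k.\tag{13}$$

We first show that it implies $M_k\le C_2$, with $C_2$ independent of $k$ and $\Lambda$.

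Let $f_0$ be the density of $\nu_0$. For $l\le k$, the measure $\nu_l$ has density $f_0\exp(-V_l)$, where $V_l=\sum_{s=1}^l\log(1+\tau_sv_s)$. We have

$$\nabla^2\log(1+\tau v)=\frac{\tau\nabla^2v}{1+\tau v}-\frac{\tau^2\,\nabla v\,\nabla v^T}{(1+\tau v)^2}.\tag{14}$$

Using (13), Lemma 1 and $\sum_{s\le l}\tau_st_s^{-1/2}\le2\sqrt{t_l}$, we deduce

$$\nabla^2V_l\preceq Ct_l\,\mathrm{Id},\qquad|\nabla V_l|\le C\big(t_l\varrho+\sqrt{M_kt_l}\big).\tag{15}$$

Define $X_l=\theta^*(V_l)+\frac d2\log t_l$. Then $X_0=0$, and (8) gives

$$X_l-X_{l-1}\le-\tau_l\Delta_l+\tfrac d2\log(t_l/t_{l-1}).\tag{16}$$

We claim that

$$X_l\le C(1+\sqrt{M_k}),\qquad l\le k.\tag{17}$$

If $t_l\Delta_l\ge d$, then $X_l\le X_{l-1}$ by (16), since $\log(t_l/t_{l-1})\le2\tau_l/t_l$. Also $X_l\le\frac d2\log t_l$ always holds. So it suffices to treat the case where $t_l\Delta_l<d$ and $t_l$ exceeds a fixed constant.

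In that case, Lemma 1(a),(b) and Chebyshev's inequality give a constant $R$ such that $\nu_l(B(u_i,Rt_l^{-1/2}))\ge c$ for every $i$. Each of these balls thus contains a point where $V_l+\frac d2\log t_l\le C$. By (15), $V_l$ varies by at most $C(1+\sqrt{M_k})$ on the ball. This proves (17).

For $1\le l\le k$, choose $s$ with $t_l/4<t_s\le t_l/2$. By (7) and (15),

$$D(\mu_l\|\nu_s)\le C+\tfrac d2\log t_l+\mu_l(V_s)\le C'+X_s.$$

Now (9) and (17) give $t_l\Delta_l\le C(1+\sqrt{M_k})$. Hence $M_k\le C(1+\sqrt{M_k})$, and so $M_k\le C_2$.

Take $\Lambda=\max(1,2C_1(1+C_2))$. If $\tau_{k+1}=1$, then $1+v_{k+1}=1/r_{k+1}\ge c_0$. Otherwise $\tau_{k+1}\le t_k/\Lambda$, and (11) gives $1+\tau_{k+1}v_{k+1}\ge1/2$. This closes the induction and proves the upper bound.

Finally, $V_k$ has bounded oscillation on $B(u_i,\varepsilon_0t_k^{-1/2})$ by (15). The density of $\theta^k$ is therefore at most $Ct_k^{d/2}$ there. For a small fixed $\varepsilon$ we get $\theta^k(\{\varrho\le\varepsilon t_k^{-1/2}\})\le1/2$, and Lemma 1(a) gives the lower bound. □

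With equality in (12), we have $t_k\ge(1+1/\Lambda)^k$. Thus, in every dimension, the relaxed algorithm can converge linearly while all its iterates remain densities.

Near $u_i$ we now use the rescaled variable

$$x=(t_kH_i)^{1/2}(u-u_i).\tag{18}$$

Let $p_{k,i}$ be the density, in this variable, of the restriction of $\nu_k$ to $U_i$.

**Theorem 2.** *Assume (12) and $\lambda_kt_k\to\infty$. Then $p_{k,i}\to w_i\phi$ locally uniformly and in $L^1$, and*

$$\Delta_k\sim\frac d{2t_k}.$$

*In particular, the EM algorithm satisfies $\ell(\theta^*)-\ell(\theta^k)\sim d/(2k)$.*

*Proof.* Fix $R$, and let $|u-u_i|\le Rt_k^{-1/2}$ and $l\le k$. Theorem 1, (10) and Lemma 1(c) give

$$|v_l(u)|+|\nabla v_l(u)|^2\le C_R/t_l.$$

Since $\tau_l/t_l\to0$, formula (14) shows that $\nabla^2\log(1+\tau_lv_l)(u)=\tau_l(H_i+o(1))$ as $l\to\infty$, uniformly in such $u$ and in $k\ge l$. Summing over $l$ gives $\nabla^2V_k(u)=t_k(H_i+o(1))$. Hence, locally uniformly in $x$,

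$$p_{k,i}(x)=p_{k,i}(0)\exp\big(\langle b_{k,i},x\rangle-\tfrac12|x|^2+o(1)\big),$$

where the vectors $b_{k,i}$ are bounded by (15).

By Lemma 1, the densities $p_{k,i}$ have bounded second moments and their integrals tend to $w_i$. Therefore

$$p_{k,i}(x)=w_i\phi(x-b_{k,i})+o(1)\tag{19}$$

locally uniformly and in $L^1$.

It remains to center these Gaussians. Put $B_k=\frac12\sum_iw_i|b_{k,i}|^2$. Evaluating (19) at $x=0$ shows that there is a constant $X_\infty$ with

$$Y_k:=X_k-X_\infty=B_k+o(1).$$

In the variable $x$, we have $t_k(1-r_*)\to|x|^2/2$ and $r_k\to1$ locally uniformly. Thus Lemma 1(a) and (19) give

$$t_k\Delta_k\ge\tfrac d2+B_k-o(1).\tag{20}$$

Inserting this into (16), we obtain

$$Y_k-Y_{k-1}\le-\frac{\tau_k}{t_k}\big(Y_k-o(1)\big).$$

For every $\varepsilon>0$ and all large $k$, it follows that $(Y_k-\varepsilon)_+\le(Y_{k-1}-\varepsilon)_+/(1+\tau_k/t_k)$. Since $\sum\tau_k/t_k=\infty$, we get $\limsup Y_k\le0$. Hence $B_k\to0$ and $Y_k\to0$, which proves the first assertion.

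Now fix $\beta\in(0,1)$ and choose $s=s(k)$ with $t_s/t_k\to\beta$. Summing (16) gives

$$(t_k-t_s)\Delta_k\le Y_s-Y_k+\tfrac d2\log(t_k/t_s).$$

Thus $\limsup t_k\Delta_k\le\frac d2\,\frac{\log(1/\beta)}{1-\beta}$. Letting $\beta\to1$ and using (20) completes the proof. □

## 5 The critical weight

We can now answer the question of the introduction. From the iterate $\theta^k$, take one relaxed step with an arbitrary weight $\lambda\in(0,1]$. Let $\sigma_k(\lambda)$ be the mass of its condensate. Let $Q_k(\lambda)$ be the ratio of the new likelihood gap to $\Delta_k$.

**Theorem 3.** *Let $(\theta^k)$ be as in Theorem 2, for instance the EM sequence. If $d\le2$, then $\sigma_k\equiv0$ for large $k$. If $d\ge3$, then, uniformly in $\lambda\in(0,1]$ as $k\to\infty$,*

$$\sigma_k(\lambda)=\Big(1-\frac{2\lambda t_k}{d-2}\Big)_++o(1)=\Big(1-\frac d{d-2}\,Q_k(\lambda)\Big)_++o(1).\tag{21}$$

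*More precisely, put $\kappa_d=(d-2)/2$ and let $\lambda$ vary with $k$ so that $\lambda t_k\to\kappa\in[0,\infty]$.*

*(i) If $\kappa>\kappa_d$, there is no condensate for large $k$.*

*(ii) If $\kappa<\kappa_d$, the condensate consists of exactly $n$ atoms for large $k$. The $i$-th lies at $u_i+o(t_k^{-1/2})$, and its mass tends to $w_i(1-\kappa/\kappa_d)$.*

*Proof.* Write $t=t_k$, and mark the quantities attached to the new image by $+$. By (11) and Theorem 1, uniformly in $\lambda$,

$$\Delta^++|e^+|^2+|z^+|\le C/t,\qquad v^+\ge-C/t.\tag{22}$$

In particular $v^+\to v_{\theta^*}$ in $C^2$. For large $k$, the function $v^+$ therefore has a unique minimizer $u_i^+$ on $U_i$. This point is interior, $|u_i^+-u_i|\le Ct^{-1/2}$, and

$$\lambda+v^+(u)\ge v^+(u)-v^+(u_i^+)\ge c|u-u_i^+|^2\quad\text{on }U_i.\tag{23}$$

Hence $Z^+\subset\{u_1^+,\dots,u_n^+\}$. For $d\le2$ we conclude by Proposition 2.

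Let $d\ge3$. If $\kappa=\infty$, then (22) shows that $Z^+$ is eventually empty. So assume $\kappa<\infty$. We may pass to subsequences, since the limits found below do not depend on them.

*The rescaled limit.* We have $v^+(u_i)=O(1/t)$ and $\nabla v^+(u_i)=\nabla h^+(u_i)+O(1/t)=O(t^{-1/2})$. Along a subsequence, in the variable (18),

$$tv^+\to\tfrac12|x-q_i|^2-\xi_i\quad\text{locally uniformly},\qquad\sqrt t\,H_i^{-1/2}\nabla h^+(u_i)\to-q_i.$$

Here $\xi_i\le\kappa$ because $v^+\ge-\lambda$. The rescaled position $x_i^+$ of $u_i^+$ tends to $q_i$.

By (22) and Lemma 1, the rescaled restrictions of $\nu^+$ to $U_i$ have bounded second moments. They converge along a further subsequence, together with their first moments, to $w_i\pi_i$ for some probability measure $\pi_i$. The restrictions of $\theta^+$ have the same limit.

We pass to the limit in $t(\lambda+v^+)\nu^+=t\lambda\nu_k$, using Theorem 2 and compactly supported test functions. This gives

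$$\pi_i=\frac{\kappa\,\phi(x)\,dx}{\kappa-\xi_i+\frac12|x-q_i|^2}+\omega_i\delta_{q_i},\qquad\omega_i=0\ \text{ unless }\xi_i=\kappa.\tag{24}$$

*The centers.* If $\langle q_i,x\rangle>0$, then $x$ is closer to $q_i$ than $-x$ is. Since $\phi$ is even, (24) shows that $\int\langle q_i,x\rangle\,d\pi_i>0$ whenever $q_i\ne0$. But Lemma 1(d) gives

$$0\le t|e^+|^2\longrightarrow-\sum_iw_i\int\langle q_i,x\rangle\,d\pi_i.$$

Hence every $q_i$ vanishes and $t|e^+|^2\to0$. Lemma 1(a),(c) then yields

$$t\Delta^+\to\sum_iw_i\xi_i.\tag{25}$$

*The masses.* Under $\phi$, the variable $\Gamma=|x|^2/2$ has the gamma law of shape $d/2$, so $\mathsf E[1/\Gamma]=1/\kappa_d$. Integrating (24) gives

$$\mathsf E\Big[\frac\kappa{\kappa-\xi_i+\Gamma}\Big]+\omega_i=1.\tag{26}$$

If $\kappa>\kappa_d$, this excludes $\xi_i=\kappa$. Then $t(\lambda+v^+(u_i^+))\to\kappa-\xi_i>0$, which proves (i).

If $\kappa\le\kappa_d$, then $\xi_i<\kappa$ would make the left side of (26) smaller than one. So $\xi_i=\kappa$. By (4),

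$$\nu^+(U_i\setminus Z^+)=\int_{U_i}\frac\lambda{\lambda+v^+}\,d\nu_k.$$

The integrand is at most $C|x-x_i^+|^{-2}$ by (23), and this singularity is integrable since $d\ge3$. The densities $p_{k,i}$ converge locally uniformly and in $L^1$. The integral therefore tends to $w_i\,\mathsf E[\kappa/\Gamma]=w_i\kappa/\kappa_d$. Since $\nu^+(U_i)\to w_i$ and $\theta^+=(1-\lambda)\nu^+$ on $Z^+$, we obtain

$$\theta^+(U_i\cap Z^+)\to w_i(1-\kappa/\kappa_d).$$

This proves (ii). Every sequence $\lambda t_k$ has a subsequence converging in $[0,\infty]$, so it also proves the first equality in (21).

For $\kappa\le\kappa_d$, (25) and Theorem 2 give $Q_k(\lambda)\to2\kappa/d$. Comparing the objective at the maximizers for two weights shows that $Q_k$ is nondecreasing in $\lambda$. Thus $\liminf Q_k(\lambda)\ge(d-2)/d$ when $\kappa>\kappa_d$. The second equality in (21) follows. □

## 6 Application to voxel grids and to step-dependent weights

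We return to the two concrete features of [4], namely a finite set of voxels and weights which depend on the length of the step.

### 6.1 Fine grids

Fix $d\ge3$, a sequence as in Theorem 2, a large index $k$ and a weight $\lambda$. Run the $k+1$ steps with weights $\lambda_1,\dots,\lambda_k,\lambda$ over the images carried by $\Omega\cap\eta\mathbb Z^d$. Start from masses proportional to the density of $\theta^0$. This is the relaxed EM algorithm of [4] with voxel size $\eta$.

**Proposition 3.** *There is an integer $N$, independent of $\eta$, such that the total mass of the $N$ brightest voxels of the last image tends to $\sigma_k(\lambda)$ as $\eta\to0$. In the earlier images every voxel has mass $O(\eta^d)$.*

*Proof.* Proposition 1 holds on the grid with the same proof. The grid becomes dense and (3) passes to weak limits. By induction on the steps, every weak limit of the discrete iterates solves the corresponding continuous step, and the functions $v$ converge in $C^2$. By (13), the voxel masses are $O(\eta^d)$ during the first $k$ steps.

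In the last step, let $u_{i,\eta}$ minimize the function $v^+_\eta$ over $U_i$. As in (23),

$$v_\eta^+(u)-v^+_\eta(u_{i,\eta})\asymp|u-u_{i,\eta}|^2.$$

Since $\lambda+v^+_\eta\ge0$ at the nearest grid point, we have $\lambda+v^+_\eta(u_{i,\eta})\ge-C\eta^2$. Hence, for a constant $R$, each voxel of $U_i$ outside $B(u_{i,\eta},R\eta)$ has mass at most $C\eta^d|u-u_{i,\eta}|^{-2}$.

Each such voxel has mass $O(\eta^{d-2})$, and those within distance $\varepsilon$ of $u_{i,\eta}$ have total mass $O(\varepsilon^{d-2})$. By weak convergence, the total mass of the balls $B(u_{i,\eta},R\eta)$ tends to $\sigma_k(\lambda)$. These balls contain a bounded number of voxels. □

### 6.2 Weights given by the length of the step

The superlinear convergence theorem of [4] takes the weight to be a function of the step length, vanishing only at zero. For measures, the natural length is the total variation distance $S_k\in[0,1]$ between $\theta^{k-1}$ and $\theta^k$. In the continuum, power rules give only polynomial rates.

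**Proposition 4.** *Let $\alpha>0$, and consider a relaxed EM sequence with $\lambda_k=S_k^\alpha$ for all $k$. Then $\Delta_k=O((\log k/k)^{1+\alpha})$. If no iterate has an atom exactly at $u_1$, which is automatic for $d\le2$, then*

$$\sum_k\Delta_k^{1/(1+\alpha)}=\infty.$$

*Proof.* Put $\beta=1/(1+\alpha)$ and $E_k=\Delta_k+|z^k|$. Since $\nu_k(v_k)=0$, Lemma 1(c) gives $\nu_k(|v_k|)\le CE_k$. By (5),

$$S_k^{1+\alpha}=S_k/\tau_k\le C(E_k+E_{k-1}/\tau_k).\tag{27}$$

Suppose that $\sum\Delta_k^\beta<\infty$. The first bound in (10) gives $\sum|z^k|^\beta<\infty$, and (27) gives $\sum S_k<\infty$. Then $\theta^k\to\theta^*$ in total variation, so some iterate has an atom at $u_1$. This proves the second assertion.

By Lemmas 2 and 3 and the inequality $t_{k-1}\tau_k\ge t_k/2$, the right side of (27) is at most $C\log t_k/t_k$. Thus $\tau_k\ge c(t_k/\log t_k)^{1-\beta}$, and

$$t_k^\beta-t_{k-1}^\beta\ge\beta t_k^{\beta-1}\tau_k\ge c(\log t_k)^{\beta-1}.$$

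Summing gives $(\log t_k/t_k)^\beta\le C\log t_k/k$. If $t_k\le k^{2+\alpha}$, this and Lemma 2 give the first assertion. Otherwise Lemma 2 gives it directly. □

## 7 Conclusion

For Poisson data in the continuum, a relaxed step with weight $\lambda\gg1/t_k$ is asymptotically worth $1/\lambda$ EM steps. In dimension three and above, lowering the weight past $(d-2)/(2t_k)$ moves a positive fraction of the image into point masses. On a fine grid, that fraction occupies a bounded number of voxels.

The threshold is exact for a step taken after EM or after any sequence covered by Theorem 2. For weights that decrease geometrically throughout the run, Theorem 1 gives a safe ratio, and we have not determined the best one. Degenerate ML images and sources on the boundary are not covered.
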